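# K-means clustering with fewer non-zero entries than random projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection reduces k-means clustering of an $n$-row matrix $A$ to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions, but the projected matrix is dense. In this paper we ask how much sparsification can still gain at that point. We consider sketches, with any number of columns, that preserve the cost of every partition into at most $k$ clusters up to a common shift and an error $\epsilon\|A\|_F^2$. For small $\epsilon$, $k\ge\epsilon^{-30}$ and $n\ge k/\epsilon^3$, we show that the worst-case number of non-zero entries per point is $\Theta(\epsilon^{-2}\log k/\log(1/\epsilon))$ on average, although $\Omega(\epsilon^{-2}\log k)$ columns are necessary. If the shift is limited to $R\|A\|_F^2$, the optimal gain over projection is $\Theta(\log(2+\min\{R,1/\epsilon\}))$. The case $R=0$ shows that, for small $\epsilon$ and $n\ge\epsilon^{-30}$ points, the Johnson–Lindenstrauss lemma remains optimal when the dimension is unlimited and only non-zero coordinates are counted.

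## 1. Introduction

K-means clustering partitions the rows of a matrix $A\in\mathbb R^{n\times d}$ so as to minimize their total squared distance to the cluster means. The standard heuristic (Lloyd, 1982) multiplies the data matrix by $k$ centers in every iteration, and the cost of this step is governed by the number of non-zero entries. It is therefore natural to replace $A$ by a matrix with nearly the same clustering costs and few non-zero entries.

Earlier work falls into three groups. The first reduces the dimension. Following (Boutsidis et al., 2010; Cohen et al., 2015), it was shown in (Makarychev et al., 2019) that a random projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserves all costs within $1\pm\epsilon$. The second group samples entries (Achlioptas & McSherry, 2007; Pourkamali-Anaraki & Becker, 2017). In particular, (Sinha, 2018) showed that $O(nk/\epsilon^9+d\log^4n)$ sampled entries suffice for a $(1+\epsilon)$ approximation, provided the top $k/\epsilon$ singular values carry at most half of $\|A\|_F^2$.

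The third group proves lower bounds. The dimension in the Johnson–Lindenstrauss lemma is optimal unless $\epsilon$ is very small (Larsen & Nelson, 2017; Alon & Klartag, 2017); see (Jain, 2026) for the remaining range. These arguments do not give the same bound on sparsity. The hard points of Larsen and Nelson are already $O(\epsilon^{-2})$-sparse, and counting bits loses a factor $\log n$, because the position of an entry can carry that many bits. The bound $\Omega(\epsilon^{-1}\log n/\log(1/\epsilon))$ of (Nelson & Nguyen, 2013) concerns the columns of a linear map whose target dimension is restricted.

Sinha proposed to combine the first two approaches by projecting the data and then sparsifying the dense result. This suggests a question that, to our knowledge, has not been studied. *Once the dimension has been reduced as far as possible, is there anything left for sparsification to gain?*

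The answer depends on a side effect of random sparsification: its noise raises all clustering costs by nearly the same amount. We allow such a shift, of size at most $R\|A\|_F^2$ with $R\in[0,\infty]$, together with an error $\epsilon\|A\|_F^2$. Put
$$g(\epsilon,R)=\log\big(2+\min\{R,1/\epsilon\}\big).$$
Our contributions are as follows.

- For $n\ge k/\epsilon^3$, we compute in polynomial time a sketch with $O\big(n\epsilon^{-2}\log(k/\epsilon)/g(\epsilon,R)\big)$ non-zero entries (Theorem 3).
- For small $\epsilon$ and $n\ge k\ge\epsilon^{-30}$, we show that some inputs require $\Omega\big(n\epsilon^{-2}\log k/g(\epsilon,R)\big)$ non-zero entries, however the sketch is computed (Theorem 4). In the same range, $\Omega(\epsilon^{-2}\log k)$ columns can be necessary even with an unlimited shift (Corollary 1). Sparse sketches therefore beat every dimension reduction by a factor of order $\log(1/\epsilon)$ in the worst case, and by no more.
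- For small $\epsilon$ and $n\ge\epsilon^{-30}$, we show that some $n$ points require an average of $\Omega(\epsilon^{-2}\log n)$ non-zero coordinates in every $(1\pm\epsilon)$-embedding, in any dimension (Corollary 2).

Like a projected matrix, our sketch uses new coordinates. Its additive error becomes a relative error under Sinha's spectral assumption. The results are asymptotic: the constants are large, and we claim no practical speed-up.

We use several known ideas. Randomized rounding after projection appears in (Alon & Klartag, 2017). Replacing a block of coordinates by one index underlies the Four Russians and mailman algorithms (Arlazarov et al., 1970; Liberty & Zucker, 2009). Such indices destroy distances between rows, and our new step restores the clustering geometry. The lower bound follows the counting strategy of Larsen–Nelson and Alon–Klartag. To handle unlimited dimension, we use hypercontractivity in the spirit of (Kahn et al., 1988).

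Section 2 contains preliminaries. Section 3 presents the algorithm and section 4 its analysis. Section 5 proves the lower bound, and section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm of a vector, and $\mathrm{nnz}$ for the number of non-zero entries. A random vector $w$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle\theta,w\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. All implied constants are absolute.

### 2.2. K-means clustering and sketches

A *clustering* $\mathcal C$ is a partition of $[n]$ into at most $k$ parts. Let $P_{\mathcal C}$ be the orthogonal projection onto the vectors that are constant on each part. Then
$$\mathrm{cost}_A(\mathcal C)=\|A-P_{\mathcal C}A\|_F^2=\|A\|_F^2-\|P_{\mathcal C}A\|_F^2 .$$
Merging two clusters with sizes $n_1,n_2$ and means $\mu_1,\mu_2$ increases the cost by
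$$\frac{n_1n_2}{n_1+n_2}\|\mu_1-\mu_2\|^2.\tag{1}$$

**Definition 1.** A matrix $B$ with $n$ rows is a *$(k,\epsilon)$-sketch* of $A$ if there is a real number $\Delta$ such that
$$|\mathrm{cost}_B(\mathcal C)-\mathrm{cost}_A(\mathcal C)-\Delta|\le\epsilon\|A\|_F^2\quad\text{for every clustering }\mathcal C.$$
It has *inflation at most $R$* if one can take $\Delta\le R\|A\|_F^2$. The value $R=\infty$ imposes no restriction.

Let OPT be the optimal cost for $A$. Any $\gamma$-approximate clustering of $B$ has cost on $A$ at most
$$\gamma\,\mathrm{OPT}+(\gamma-1)\Delta+(\gamma+1)\epsilon\|A\|_F^2 .$$
A larger inflation thus calls for a more accurate solver. Sinha's assumption implies $\mathrm{OPT}\ge\|A\|_F^2/2$, since $P_{\mathcal C}A$ has rank at most $k$. Under that assumption, an optimal clustering of $B$ is a $(1+4\epsilon)$ approximation for $A$.

Entry sampling fits Definition 1. If $\tilde A-A$ has spectral norm at most $\epsilon\|A\|_F/(3\sqrt k)$, then $\tilde A$ is a $(k,\epsilon)$-sketch with $\Delta=\|\tilde A\|_F^2-\|A\|_F^2$. For unbiased uniform sampling at rate $p$, this shift has mean $(1/p-1)\|A\|_F^2$.

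### 2.3. Random projection and hypercontractivity

**Theorem 1.** [Theorem 1.3 of (Makarychev et al., 2019)] *Let $0<\delta<1/4$ and $m\ge C\delta^{-2}\log(k/\delta)$, for a suitable constant $C$. Let $G\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries. For every $A$, with probability at least $0.99$, all clusterings satisfy $|\mathrm{cost}_{AG}(\mathcal C)-\mathrm{cost}_A(\mathcal C)|\le\delta\,\mathrm{cost}_A(\mathcal C)$.*

The cited theorem has logarithmic dependence on the failure probability, so a union bound covers all numbers of parts up to $k$.

**Theorem 2.** [(Bonami, 1970)] *For $f:\{\pm1\}^r\to\mathbb R$, let $Tf(\sigma)$ be the expected value of $f$ after each sign of $\sigma$ is flipped independently with probability $1/4$. Then $\mathbb E(Tf)^4\le(\mathbb Ef^2)^2$ under the uniform distribution.*

## 3. An algorithm for sparsifying a projected data matrix

We embed the projected data isometrically into a larger space. There we add noise that makes each row sparse and is orthogonal to all the data.

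### 3.1. Encoding one block

Fix an integer $b\ge1$, and let
$$V=\{v\in\mathbb Z^b:1\le\|v\|_1\le b\},\qquad M=|V|\le2^b\binom{2b}{b}\le8^b.$$
The set $V$ is invariant under sign changes and permutations of coordinates. Hence $\sum_{v\in V}vv^\top=\lambda^2I$, where $\lambda^2\le Mb$. Let $F$ be the $M\times b$ matrix with rows $v^\top/\lambda$. Then $F^\top F=I$, and the standard basis vectors $e_v$ of $\mathbb R^V$ satisfy $F^\top e_v=v/\lambda$. We put $e_0=0$ and write $1_j$ for the $j$-th unit vector of $\mathbb Z^b$.

For $u\in V$, let $j$ be the position of its first non-zero coordinate and $\sigma$ the sign of that coordinate. Define
$$u^-=u-\sigma1_j,\qquad \rho_u=e_u-e_{u^-}-\sigma e_{1_j}.$$
The vector $\rho_u$ has at most three non-zero entries, and $F^\top\rho_u=0$. The *chain* of $u$ consists of $u,u^-,(u^-)^-,\dots$, stopping before $0$.

We define a random encoding $Y(q)\in\mathbb R^V$ of $q\in\mathbb Z^b$. If $\|q\|_1>3^bb$, set $Y(q)=Fq$. Otherwise write $q=v_1+\dots+v_h$ with $v_j\in V$ and $h=\lceil\|q\|_1/b\rceil$, and put
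$$y_0=\lambda\sum_{j\le h}e_{v_j},\qquad\zeta=Fq-y_0,\qquad c_w=\sum_{u:\ w\text{ is in the chain of }u}\zeta_u .$$
Draw $U$ uniformly from $V$ and set $Y(q)=y_0+Mc_U\rho_U$.

### 3.2. Encoding the matrix

Set $\delta=\epsilon/100$ and $b=\big\lfloor\frac1{24}\log_2\max\{1,\min\{R,1/\epsilon\}\}\big\rfloor$. Choose $m=\Theta(\delta^{-2}\log(k/\delta))$ as in Theorem 1, with $m\ge\delta^{-2}\ln k$. If $b\ge1$, take $m$ divisible by $b$, and let $\bar F$ be block diagonal with $m/b$ copies of $F$.

> **Algorithm 1.** Sparsification after random projection
>
> **Input:** $A,k,\epsilon,R$. **Output:** a matrix $B$ on which to run k-means.
>
> 1. Compute $Z=AG$, with rows $z_i$. If $b=0$, return $Z$.
> 2. Call row $i$ *exceptional* if $z_i=0$ or $\|z_i\|^2>\delta^2\|Z\|_F^2/k$. For such a row, output $\bar Fz_i$.
> 3. For every other row, put $\gamma_i=\|z_i\|/\sqrt m$. Round the coordinates of $z_i/\gamma_i$ to adjacent integers, independently and without bias, to obtain $q_i$.
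> 4. Apply $Y$ independently to the $m/b$ blocks of $q_i$. Output their concatenation multiplied by $\gamma_i$.

Since $M\le1/\epsilon$, the algorithm runs in polynomial time.

## 4. Analysis of algorithm

Noise can change a clustering cost in two ways: through its inner product with the cluster means of the data, and through its own cluster means. The first effect is linear in the noise and the second is quadratic. Orthogonality removes the first effect for the noise of step 4, so this noise may be larger than the rounding noise by a power of $1/\epsilon$.

### 4.1. Properties of the encoding

**Lemma 1.** *For every $q\in\mathbb Z^b$ we have $\mathbb EY(q)=Fq$, and always*
$$F^\top Y(q)=q,\qquad\|Y(q)-Fq\|\le2^{10b},\qquad\mathrm{nnz}(Y(q))\le4+\|q\|^2/b .$$

*Proof.* If $\|q\|_1>3^bb$, then $\|q\|^2/b>9^b\ge M$, and all claims follow.

Otherwise $F^\top y_0=q$, so $F^\top Y(q)=q$ and $F^\top\zeta=0$. The sum of $\rho_w$ over the chain of $u$ telescopes to $e_u-\sum_ju_je_{1_j}$. Therefore
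$$\sum_wc_w\rho_w=\sum_u\zeta_u\Big(e_u-\sum_ju_je_{1_j}\Big)=\zeta,$$
because $\sum_u\zeta_uu=\lambda F^\top\zeta=0$. This gives $\mathbb EY(q)=y_0+\zeta=Fq$.

Next, $\zeta=-(I-FF^\top)y_0$, so $\|\zeta\|\le\lambda h\le3^b\sqrt{Mb}$. Also $|c_w|\le\sqrt M\|\zeta\|$ and $\|\rho_w\|\le3$. Hence
$$\|Y(q)-Fq\|\le(3M^{3/2}+1)\|\zeta\|\le4\sqrt b\cdot192^b\le2^{10b}.$$
Finally, $\mathrm{nnz}(Y(q))\le h+3\le4+\|q\|_1/b$, and $\|q\|_1\le\|q\|^2$ for integer vectors. ∎

### 4.2. Cluster means of independent noise

**Lemma 2.** *Let $W\in\mathbb R^{n\times D}$ have independent rows, where row $i$ is $\sigma_i$-subgaussian. Then*
$$\mathbb E\max_{\mathcal C}\|P_{\mathcal C}W\|_F^2\le8\ln k\sum_i\sigma_i^2+4kD\max_i\sigma_i^2 .$$

*Proof.* Suppose first that all $\sigma_i\le\sigma$. In an orthonormal basis of the range of $P_{\mathcal C}$, the matrix $P_{\mathcal C}W$ is a $\sigma$-subgaussian vector $\xi$ with at most $kD$ coordinates. For an independent standard Gaussian vector $\theta$,
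$$\mathbb Ee^{\|\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\langle\theta,\xi\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|\theta\|^2/4}\le2^{kD/2}.$$
There are at most $k^n$ clusterings. By Jensen's inequality, the expected maximum is at most $4\sigma^2n\ln k+2\sigma^2kD$.

In general, group the rows by the interval $(2^{-j-1},2^{-j}]$ that contains $\sigma_i^2/\max_i\sigma_i^2$. Rows with $\sigma_i=0$ vanish and form a separate group. Refining a partition by these groups can only increase $\|P_{\mathcal C}W\|_F$. Apply the first bound in each group and sum. ∎

### 4.3. Main result

**Theorem 3.** *Let $0<\epsilon<1/4$, $k\ge2$, $n\ge k/\epsilon^3$ and $R\in[0,\infty]$. For every $A\in\mathbb R^{n\times d}$, the output of Algorithm 1 satisfies*
$$\mathrm{nnz}(B)=O\Big(\frac{n\log(k/\epsilon)}{\epsilon^2g(\epsilon,R)}\Big).$$
*With probability at least $0.9$, it is a $(k,\epsilon)$-sketch of $A$ with inflation at most $R$.*

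*Proof.* If $b=0$, then $g=O(1)$ and Theorem 1 applies with $\Delta=0$. Assume $b\ge1$, so that $b=\Theta(g)$.

Since $\|q_i\|\le2\sqrt m$, Lemma 1 gives at most $8m/b$ non-zero entries in each non-exceptional row. The exceptional rows contribute at most $(k/\delta^2)8^bm/b=O(nm/b)$ entries. This proves the bound on $\mathrm{nnz}(B)$.

The variable $\|Z\|_F^2$ has mean $\|A\|_F^2$ and variance at most $2\|A\|_F^4/m$. So with probability at least $0.98$, the conclusion of Theorem 1 holds and $\|Z\|_F^2\le2\|A\|_F^2$. Fix such a $Z$.

Let $Q$ be $Z$ with each non-exceptional row replaced by $\gamma_iq_i$. Put $W=Q-Z$ and $E=B-Q\bar F^\top$. Both vanish on the exceptional rows. By Hoeffding's lemma, the other rows of $W$ are $(\gamma_i/2)$-subgaussian. Given $Q$, the corresponding rows of $E$ consist of independent centered blocks of norm at most $2^{10b}\gamma_i$, so they are $2^{10b}\gamma_i$-subgaussian. We have $\sum\gamma_i^2\le\|Z\|_F^2/m$ and $\gamma_i^2\le\delta^2\|Z\|_F^2/(km)$. Lemma 2 therefore yields
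$$\mathbb E\max_{\mathcal C}\|P_{\mathcal C}W\|_F^2\le3\delta^2\|Z\|_F^2,\qquad
\mathbb E\max_{\mathcal C}\|P_{\mathcal C}E\|_F^2\le12\cdot2^{23b}\delta^2\|Z\|_F^2\le0.12\,\delta\|Z\|_F^2 .$$
By Markov's inequality, with probability at least $0.94$, every clustering satisfies $\|P_{\mathcal C}W\|_F\le10\delta\|Z\|_F$ and $\|P_{\mathcal C}E\|_F^2\le4\delta\|Z\|_F^2$.

Lemma 1 gives $E\bar F=0$, and hence $\|P_{\mathcal C}B\|_F^2=\|P_{\mathcal C}Q\|_F^2+\|P_{\mathcal C}E\|_F^2$. It follows that
$$\big|\|P_{\mathcal C}B\|_F^2-\|P_{\mathcal C}Z\|_F^2\big|\le(20\delta+100\delta^2+4\delta)\|Z\|_F^2\le50\delta\|A\|_F^2 .$$
The projection adds an error of at most $\delta\|A\|_F^2$. Thus $B$ is a $(k,\epsilon)$-sketch with
$$\Delta=\|B\|_F^2-\|Z\|_F^2\le(3+2^{20b})\|Z\|_F^2\le2^{24b}\|A\|_F^2\le R\|A\|_F^2.\qquad∎$$

## 5. A matching lower bound

The hard input contains fixed points, called anchors, and a list of sign vectors. The proof has three steps.

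1. Comparing clusterings shows that a sketch retains the inner products between the sign vectors and the anchors, with average error $O(\epsilon)$.
2. Averaging over anchors gives inner products with other sign vectors, with small constant error. Only a limited number of columns matter for these averages.
3. Those columns of a very sparse sketch have too short a description to distinguish all lists.

The notation of sections 3 and 4 is not used here. Throughout, $\epsilon$ is below a sufficiently small absolute constant and $n\ge k\ge\epsilon^{-30}$.

### 5.1. A family of data matrices

Set $\eta=1/2000$ and
$$t=\Big\lfloor\Big(\frac{\eta}{15\epsilon}\Big)^2\Big\rfloor,\quad r=\Big\lfloor\frac{\log_2k}{10}\Big\rfloor,\quad m=tr,\quad K=t2^r,\quad L=\Big\lfloor\frac n{3K}\Big\rfloor,\quad N=KL .$$
Then $t\le\epsilon^{-2}$, $K\le k^{1/6}$ and $N\ge n/4$. We write $\mathrm{avg}_i$ for the average over $i\in[N]$.

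Split $\mathbb R^m$ into $t$ blocks of length $r$. For $l=(\tau,\sigma)\in[t]\times\{\pm1\}^r$, the *anchor* $a_l$ equals $\sigma/\sqrt r$ on block $\tau$ and zero elsewhere. Put $-l=(\tau,-\sigma)$.

Let $\Omega=\{\pm1/\sqrt m\}^m$. For a list $X=(x_1,\dots,x_N)\in\Omega^N$, the matrix $A(X)$ has a group $G_l$ of $L$ copies of each $a_l$, the $2N$ rows $\pm x_i$, and $n-3N$ zero rows. Its squared Frobenius norm is $3N$.

For $x\in\Omega$, define a distribution $p_x$ on anchors as follows. Choose a uniform block, read the signs of $x$ on it, and flip each independently with probability $1/4$. For a scalar or vector function $f$ on the anchors, put
$$Sf(x)=2\sqrt t\sum_lp_x(l)f_l .$$
Flipping halves the mean of each sign, so
$$2\sqrt t\sum_lp_x(l)a_l=x.\tag{2}$$
Call $f$ *odd* if $f_{-l}=-f_l$. For scalar $f$, write $w(f)=K^{-1}\sum_lf_l^2$. Call the list $X$ *regular* if
$$\sum_ip_{x_i}(l)\le2L\ \text{ for all }l,\qquad\mathrm{avg}_i\,(Sf(x_i))^4\le49\,w(f)^2\ \text{ for all odd scalar }f.\tag{3}$$

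**Lemma 3.** *At least half of the lists in $\Omega^N$ are regular.*

*Proof.* Draw the $x_i$ independently and uniformly. The vector $\mathrm{avg}_i\,p_{x_i}$ has mean $(1/K,\dots,1/K)$ and expected squared deviation at most $1/N$. So the first condition fails with probability at most $K^2/N$.

Let $f$ be odd, and let $f^\tau$ be its restriction to the anchors of block $\tau$. For uniform $x$, the value $Sf(x)$ is $2/\sqrt t$ times a sum of independent centered variables $Tf^\tau$. Expanding the fourth power and using Theorem 2,
$$\mathbb E(Sf(x))^4\le\frac{16}{t^2}\cdot3\Big(\sum_\tau\mathbb E(f^\tau)^2\Big)^2=48\,w(f)^2 .$$
Now $Sf(x)=\langle\phi_x,f/\sqrt K\rangle$, where $\phi_x=2\sqrt{tK}\,p_x$ satisfies $\|\phi_x\|^2\le4K$. The tensor $\mathrm{avg}_i\,\phi_{x_i}^{\otimes4}$ is therefore within Euclidean distance $1$ of its mean, except with probability at most $(4K)^4/N$. In that event the second condition holds for all odd $f$ at once. Both failure probabilities are $O(k^{-1/3})$. ∎

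### 5.2. Relation between clustering costs and inner products

Let $B$ be a $(k,\epsilon)$-sketch of $A(X)$ with inflation at most $R$. Let $\mu_l$ be the mean of its rows in $G_l$, and let $y_i^\pm$ be its rows corresponding to $\pm x_i$. Put
$$\beta_l=(\mu_l-\mu_{-l})/2,\qquad y_i=(y_i^+-y_i^-)/2,\qquad\psi=S\beta .$$

**Lemma 4.** *The following hold.*

*(i) $K^{-1}\sum_l\|\beta_l\|^2\le2$.*

*(ii) $\mathrm{avg}_i\|y_i\|^2\le2(1+R)$.*

*(iii) If vectors $v_1,\dots,v_N$ take at most $k/3$ distinct values, then $\mathrm{avg}_i\langle y_i,v_i\rangle\le2(\mathrm{avg}_i\|v_i\|^2)^{1/2}$.*

*(iv) For every regular list $(u_1,\dots,u_N)$, we have $\mathrm{avg}_i|\langle y_i,\psi(u_i)\rangle-\langle x_i,u_i\rangle|\le\eta$.*

*Proof.* The difference between the costs of two clusterings is the same for $B$ as for $A(X)$, up to $6\epsilon N$. In each clustering below, the rows not mentioned form one further cluster.

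(i) Compare the clusters $G_l$ with the clusters $G_l\cup G_{-l}$. By (1), the difference is $L\sum_l\|\beta_l\|^2$ for $B$ and $N$ for $A(X)$.

(ii) Let $\mathcal C_1$ be the clustering with one part. Then $2\sum_i\|y_i\|^2\le\mathrm{cost}_B(\mathcal C_1)\le3N(1+R+\epsilon)$.

(iii) Let $\mathcal C$ group the rows $+x_i$ by the value of $v_i$, and separately group the rows $-x_i$ in the same way. Let $H$ have rows $\pm v_i$ in these positions and zeros elsewhere. Then $(P_{\mathcal C}-P_{\mathcal C_1})H=H$, and
$$\|(P_{\mathcal C}-P_{\mathcal C_1})B\|_F^2=\mathrm{cost}_B(\mathcal C_1)-\mathrm{cost}_B(\mathcal C)\le4N .$$
Hence $2\sum_i\langle y_i,v_i\rangle=\langle B,H\rangle\le\sqrt{4N}\,(2\sum_i\|v_i\|^2)^{1/2}$.

(iv) Define $h_l(y)=(\|y-\mu_{-l}\|^2-\|y-\mu_l\|^2)/4$. This function is affine in $y$, with linear part $\langle y,\beta_l\rangle$. The errors $e^\pm_{il}=h_l(y_i^\pm)\mp\langle x_i,a_l\rangle$ are odd in $l$.

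Consider an assignment $\pi$ of the rows $+x_i$ to anchors, in which anchor $l$ receives $n_l$ rows. Compare the clustering that adds row $i$ to $G_{\pi(i)}$ with the one that adds it to $G_{-\pi(i)}$. By (1),
$$4\,\Big|\sum_i\frac L{L+n_{\pi(i)}}\,e^+_{i,\pi(i)}\Big|\le6\epsilon N.\tag{4}$$
By (3), the numbers $p_{u_i}(l)$ form a fractional assignment with loads at most $2L$. The polytope of such assignments has integral vertices. So some assignment $\pi$ with loads at most $2L$ satisfies
$$\sum_i|e^+_{i,\pi(i)}|\ge\sum_{i,l}p_{u_i}(l)|e^+_{il}| .$$
Replace $\pi(i)$ by $-\pi(i)$ whenever its error is negative. The loads are now at most $4L$, and (4) gives $\sum_{i,l}p_{u_i}(l)|e^+_{il}|\le7.5\epsilon N$. The same holds for $e^-$.

Finally, $\langle y_i,\beta_l\rangle-\langle x_i,a_l\rangle=(e^+_{il}-e^-_{il})/2$. By (2), the average in (iv) is at most $15\epsilon\sqrt t\le\eta$. ∎

### 5.3. Reduction to few columns

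Define
$$\Lambda=\begin{cases}\lceil784\,\eta^{-8}(1+R)^2\rceil&\text{if }R\le1/\epsilon,\\ \lceil\epsilon^{-20}\rceil&\text{otherwise.}\end{cases}$$
Then $\ln\Lambda=\Theta(g(\epsilon,R))$ and $\Lambda\le2k^{2/3}$. Suppose that $\mathrm{nnz}(B)\le sN$ for an integer $s$ with $r\le s\le m$. The numbers $s_i=\mathrm{nnz}(y_i)$ then have average at most $s$, and $s\le r/\epsilon^2$.

Give column $j$ the weight $w_j=K^{-1}\sum_l\beta_l(j)^2$. The *head* consists of the $\Lambda s$ columns of largest weight, after adding zero columns if necessary. The other columns form the *tail*. Superscripts hd and tl denote the corresponding restrictions.

By Lemma 4(i), $\sum_jw_j\le2$, so $\sum_{j\in\text{tail}}w_j^2\le4/(\Lambda s)$. Applying (3) to each column, every regular list $(u_i)$ satisfies
$$\mathrm{avg}_i\|\psi(u_i)\|^2\le14,\qquad\mathrm{avg}_i\|\psi^{\rm tl}(u_i)\|_4^4\le\frac{196}{\Lambda s}.\tag{5}$$

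**Lemma 5.** *We have $\mathrm{avg}_i\|y_i^{\rm hd}\|_1\le\Lambda^2\sqrt s$. Moreover, for every regular list $(u_i)$, all but an $\eta$ fraction of the indices satisfy $|\langle y_i,\psi^{\rm tl}(u_i)\rangle|\le\eta$.*

*Proof.* **Case $R\le1/\epsilon$.** Lemma 4(ii) gives $\mathrm{avg}_i\|y_i\|_1\le\sqrt{2(1+R)s}$, which proves the first claim. By Hölder's inequality and (5),
$$\mathrm{avg}_i|\langle y_i,\psi^{\rm tl}(u_i)\rangle|\le\mathrm{avg}_i\,\|y_i\|\,s_i^{1/4}\,\|\psi^{\rm tl}(u_i)\|_4\le\Big(\frac{784(1+R)^2}{\Lambda}\Big)^{1/4}\le\eta^2 .$$
Markov's inequality proves the second.

**Case $R>1/\epsilon$.** Here we use Lemma 4(iii) in place of a norm bound. Split the head into $\lceil\Lambda s/r\rceil$ batches of at most $r$ columns. For each batch, apply (iii) with $v_i$ equal to the $\pm1$ sign pattern of $y_i$ on that batch. This gives
$$\mathrm{avg}_i\|y_i^{\rm hd}\|_1\le2\sqrt r\,\lceil\Lambda s/r\rceil\le4\Lambda\sqrt s/\epsilon\le\Lambda^2\sqrt s .$$

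For the second claim, write $\psi=\sum_\tau\psi_\tau$, where $\psi_\tau$ uses only the anchors of block $\tau$. Each $\psi_\tau$ takes at most $2^r$ values. It also satisfies (5), because restricting $\beta$ to one block keeps it odd and does not increase any weight. Call $i$ *ordinary* if $s_i\le s/\epsilon$ and $\|\psi_\tau(u_i)\|^2\le\epsilon^{-3}$ for all $\tau$. The fraction of other indices is at most $\epsilon+14t\epsilon^3\le15\epsilon$.

Fix $\tau$ and set $\theta=\epsilon^{10}/s$. Write $\psi_\tau^{\rm tl}(u_i)=z_i'+z_i''$, where $z_i'$ keeps the entries whose square exceeds $\theta$. By (5), $\mathrm{avg}_i\|z_i'\|^2\le196/(\Lambda s\theta)\le196\epsilon^{10}$. Applying (iii) with $v_i=\pm z_i'$ gives
$$\mathrm{avg}_i|\langle y_i,z_i'\rangle|\le28\epsilon^5.\tag{6}$$

For ordinary $i$, cut $z_i''$ into pieces in column order, closing a piece as soon as its squared norm reaches $\theta$. The pieces have disjoint supports and squared norms at most $2\theta$, and there are at most $2\epsilon^{-13}s$ of them. Let $h=\lceil\epsilon r\rceil$. Select the $h$ pieces with the largest absolute inner product with $y_i$, or all pieces if there are fewer. Let $v_i$ be their sum, with signs chosen to make each inner product nonnegative. For the other indices, put $v_i=0$.

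Since $2e\cdot2\epsilon^{-13}s/h\le11\epsilon^{-16}$, the number of possible values of $v_i$ is at most
$$1+2^r(11\epsilon^{-16})^{\epsilon r+1}\le1+11\cdot4^r\epsilon^{-16}\le1+11k^{11/15}\le k/3 .$$
So (iii) gives $\mathrm{avg}_i\langle y_i,v_i\rangle\le2\sqrt{2h\theta}$. For ordinary $i$, at most $s/\epsilon$ pieces meet the support of $y_i$, and therefore $|\langle y_i,z_i''\rangle|\le\frac s{\epsilon h}\langle y_i,v_i\rangle$. Using $s/h\le\epsilon^{-3}$,
$$\mathrm{avg}_i\,\mathbf 1_{\{i\text{ ordinary}\}}|\langle y_i,z_i''\rangle|\le3\epsilon^4\sqrt{s/h}\le3\epsilon^{5/2}.\tag{7}$$

Summing (6) and (7) over the $t\le\epsilon^{-2}$ blocks gives at most $4\sqrt\epsilon$. By Markov's inequality, the fraction of indices that violate the claim is at most $15\epsilon+4\sqrt\epsilon/\eta\le\eta$. ∎

### 5.4. Main result

**Theorem 4.** *There are constants $c,\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$, $n\ge k\ge\epsilon^{-30}$ and $R\in[0,\infty]$. There is a matrix $A$ with $n$ rows for which every $(k,\epsilon)$-sketch $B$ with inflation at most $R$ satisfies*
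$$\mathrm{nnz}(B)\ge c\,\frac{n\log k}{\epsilon^2g(\epsilon,R)} .$$

*Proof.* Let $s=\lfloor c_1m/\ln\Lambda\rfloor$, for a constant $c_1\le1$ chosen below. For small $\epsilon$ we have $r\le s\le m$. Suppose that for every regular $X$, the matrix $A(X)$ has such a sketch with at most $sN$ non-zero entries. Since $sN$ has the order claimed, it suffices to derive a contradiction.

Fix one sketch for each regular $X$, and number its head columns $1,\dots,\Lambda s$. Round $y_i^{\rm hd}$ toward zero to multiples of $\eta/\sqrt s$, obtaining $\hat y_i$. Round $\beta_l^{\rm hd}$ toward zero to multiples of $\eta/(2\Lambda^2\sqrt{st})$, obtaining $\hat\beta_l$. Call $(\hat y,\hat\beta)$ the *signature* of $X$, and put $\hat\psi=S\hat\beta$.

*A signature determines most inner products.* Let $(u_i)$ be regular. By (5) and Lemma 5,
$$\mathrm{avg}_i|\langle y_i^{\rm hd}-\hat y_i,\psi^{\rm hd}(u_i)\rangle|\le\sqrt{14}\,\eta,\qquad
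\mathrm{avg}_i|\langle\hat y_i,\psi^{\rm hd}(u_i)-\hat\psi(u_i)\rangle|\le\eta .$$
Together with the error in Lemma 4(iv), these have total average at most $6\eta$. Their sum thus exceeds $1/20$ on at most a $120\eta$ fraction of the indices. Including the tail term from Lemma 5, all but a $121\eta$ fraction of the indices satisfy
$$|\langle\hat y_i,\hat\psi(u_i)\rangle-\langle x_i,u_i\rangle|\le1/10.\tag{8}$$

*There are few signatures.* After scaling, $\hat y$ is an $N\times\Lambda s$ integer array with at most $sN$ non-zero entries and absolute sum at most $sN\Lambda^2/\eta$. Counting positions, signs and magnitudes gives at most
$$\big(2e^2\Lambda(1+\Lambda^2/\eta)\big)^{sN}$$
such arrays. Each of the $K\Lambda s$ entries of $\hat\beta$ has absolute value at most $\sqrt{2K}$, so it has $k^{O(1)}$ possible values. Also $K\Lambda\log k=O(k^{5/6}\log k)=O(N)$. The number of signatures is therefore at most $\exp(C_1sN\ln\Lambda)$, for an absolute constant $C_1\ge1$. With $c_1=1/(16C_1)$, it is at most $e^{mN/16}$.

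*Two distant lists share a signature.* By Lemma 3, some signature belongs to at least $\frac122^{mN}e^{-mN/16}$ regular lists. Fix one such list $X$. By Hoeffding's inequality, at most $2^{mN}e^{-mN/8}$ lists $X'$ have $\mathrm{avg}_i\langle x_i',x_i\rangle\ge1/2$. So some $X'$ with the same signature has a smaller average. These inner products lie in $[-1,1]$, and hence more than $1/7$ of the indices have $\langle x_i',x_i\rangle\le3/4$.

Apply (8) to both $X$ and $X'$, with $u_i=x_i$. Since $242\eta<1/7$, there is an index for which $\langle\hat y_i,\hat\psi(x_i)\rangle$ is both at least $0.9$ and at most $0.85$. This is a contradiction. ∎

**Remark.** For $n\ge3\lceil k/\epsilon\rceil$, the bound also holds, with smaller constants, among matrices satisfying Sinha's spectral assumption. Take $A$ from Theorem 4 with parameters $5\epsilon$ and $4R+3$, and append the columns $\sqrt{3/n}\,\|A\|_F\,I_n$. The new matrix has squared norm $4\|A\|_F^2$, and its top $\lceil k/\epsilon\rceil$ squared singular values sum to at most $2\|A\|_F^2$. The cost of $\mathcal C$ increases by $3(1-|\mathcal C|/n)\|A\|_F^2$. A $(k,\epsilon)$-sketch of the new matrix with inflation at most $R$ is thus a $(k,5\epsilon)$-sketch of $A$ with inflation at most $4R+3$.

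The next corollary shows that the gain in Theorem 3 cannot be obtained by reducing the dimension.

**Corollary 1.** *For $\epsilon\le\epsilon_0/2$ and $n\ge k\ge\epsilon^{-30}$, there is a matrix with $n$ rows all of whose $(k,\epsilon)$-sketches have $\Omega(\epsilon^{-2}\log k)$ columns, whatever their inflation.*

*Proof.* Take $A_0$ from Theorem 4 with $k-1$ rows, $k-1$ clusters, accuracy $2\epsilon$ and $R=1$. Form $A$ by repeating each row $\lfloor n/(k-1)\rfloor$ times and padding with zero rows. Given a $(k,\epsilon)$-sketch $B$ of $A$, average the rows of each group of copies to obtain $B_0$.

Consider the clusterings that keep these groups intact and place the padding in its own cluster. They show that $B_0$ is a $(k-1,\epsilon)$-sketch of $A_0$. The partition into singletons has cost zero for both $A_0$ and $B_0$, so $B_0$ has inflation at most $\epsilon$. By Theorem 4, some row of $B_0$ has $\Omega(\epsilon^{-2}\log k)$ non-zero entries. ∎

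**Corollary 2.** *For $\epsilon\le\epsilon_0/2$ and $n\ge\epsilon^{-30}$, there are $n$ distinct Euclidean points with the following property. Under every map into any $\mathbb R^D$ that preserves their squared distances within $1\pm\epsilon$, the images have $\Omega(\epsilon^{-2}\log n)$ non-zero coordinates on average.*

*Proof.* Take $A$ from Theorem 4 with $k=n$, accuracy $2\epsilon$ and $R=0$. Perturb its rows so that they are distinct and no cost changes by more than $\epsilon\|A\|_F^2/2$. Each clustering cost is a nonnegative combination of squared pairwise distances. The images under such a map therefore form an $(n,2\epsilon)$-sketch of $A$ with $\Delta=0$. ∎

## 6. Conclusion

We determined, up to constant factors, how sparse a cost-preserving k-means sketch can be, for small $\epsilon$, $k\ge\epsilon^{-30}$ and $n\ge k/\epsilon^3$. Sparsification improves on optimal dimension reduction by a factor $\Theta(\log(1/\epsilon))$. In the worst case, any large gain requires an inflation exponential in that gain.

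Two questions remain open. (a) What is the optimal sparsity when $k$ is small compared with $\epsilon^{-30}$? We made no attempt to optimize this exponent. (b) Can the same gain be obtained by sampling entries independently, after a suitable linear map?
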